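\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\te}{\widetilde{e}}
\newcommand{\hx}{\widehat{x}}
\DeclareMathOperator{\supp}{supp}

\title{Asymptotically Sharp Coherence Thresholds for Splitting Alternating Algorithms with Concatenated Orthogonal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearly optimal convergence conditions are established for the two-block and multi-block splitting alternating algorithms (TSAA and MSAA) of Zhao and Sun. These algorithms seek a $K$-sparse solution of a linear system whose matrix has $p$ orthogonal blocks and mutual coherence $\mu$. The original conditions involve the dimension and cannot be met by any $K\ge1$. We prove that TSAA converges globally if $K\mu\le0.55$, and that it can fail at $K\mu=0.58$. We prove that MSAA converges globally if $(\sqrt{2p-2}+6)K\mu<1$, and that the factor $\sqrt{2p-2}+6$ cannot be replaced by any number below $\sqrt{2p-2}$. Thus the best bound on $K\mu$ that is valid for all values of the algorithm's parameter is asymptotic to $1/\sqrt{2p}$. The order $p^{-1/2}$ is optimal for each choice of that parameter. Under our conditions the convergence is linear, and the solution is reached exactly after a number of iterations that is bounded independently of its entries.
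\end{abstract}

\section{Introduction}
Compressive sampling and signal separation both lead to the problem
\begin{equation}\label{P0}
\min\{\|x\|_0:\ y=Ax\},
\end{equation}
in which $\|x\|_0$ is the size of the support of $x$. This paper deals with the case
\begin{equation}\label{concat}
A=[\Phi_1,\dots,\Phi_p],\qquad \Phi_i\in\R^{m\times m}\ \text{orthogonal},\quad p\ge2 .
\end{equation}
Let $\mu$ be the mutual coherence of $A$, and suppose that the system has a $K$-sparse solution $x^*$. We first recall the main recovery guarantees in terms of $K\mu$.

(i) \emph{Convex and greedy methods.} If $K<\frac12(1+1/\mu)$, then $x^*$ is the unique solution of (\ref{P0}), and both $\ell_1$-minimization and orthogonal matching pursuit find it \cite{GN03,T04}. For $p=2$, Elad and Bruckstein \cite{EB02} proved uniqueness when $K\mu<1$ and $\ell_1$-recovery when $K\mu<\sqrt2-\frac12$.

(ii) \emph{Hard thresholding methods.} Iterative hard thresholding succeeds when $K\mu<1/3.1$ \cite{M09}, and hard thresholding pursuit when $(3K-1)\mu<1$ \cite[Chapter 5]{FR13}. Under restricted isometry conditions, subspace pursuit and hard thresholding pursuit terminate in $O(K)$ iterations \cite{DM09,BFH16}.

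(iii) \emph{Methods that use the blocks.} Shrinking the coefficients in one basis at a time was studied in \cite{SBT00,HGT06}. Hegde and Baraniuk \cite{HB12} apply hard thresholding in two bases in parallel and obtain recovery when $K\mu<1/11$. Zhao and Sun \cite{ZS25} follow a sequential sweep of hard thresholding with two small least-squares problems. They call the resulting splitting alternating algorithm TSAA for two blocks and MSAA for more, and report that it often needs very few iterations.

The convergence results of Zhao and Sun \cite[Theorems 3.6 and 5.3]{ZS25} are, to our knowledge, the only ones for these two algorithms. They assume, respectively,
\begin{equation}\label{old}
K\mu<\min\Big\{\frac c2,\ \frac{c(1-c)^2}{2m^2\mu^2}\Big\}
\qquad\text{and}\qquad
K\mu<\min\Big\{\tau_1,\ \frac{\tau_2}{m^2\mu^2}\Big\},
\end{equation}
where $c/2\approx0.056$, $\tau_1$ is of order $p^{-3/2}$, and $\tau_2<1$. The rows of $\Phi_1^T\Phi_2$ are unit vectors, so $\mu\ge m^{-1/2}$. Either condition in (\ref{old}) therefore forces $K<m^{-2}\mu^{-3}\le m^{-1/2}$, and covers no nonzero solution.

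Our aim is to find the range of $K\mu$ in which the algorithms, left unchanged, are guaranteed to converge. Both have an integer parameter $\tau\in[K,2K]$. Let $t_p$ be the supremum of all $t$ such that $K\mu\le t$ implies convergence to $x^*$ for every problem with $p$ blocks, every $\tau$ and every initialization. We prove that
\begin{equation}\label{main}
0.55\le t_2\le0.58,\qquad
\frac1{\sqrt{2p-2}+6}\le t_p\le\frac1{\sqrt{2p-2}}\quad(p\ge2).
\end{equation}
Even if the terms containing $m$ were deleted from (\ref{old}), this would improve the two-block constant almost tenfold and the multi-block bound by a factor of order $p$. The two-block constant also exceeds the constants $1/3.1$, $1/3$ and $1/11$ in (ii) and (iii). The upper bounds show that the algorithms cannot match the worst-case guarantees of $\ell_1$-minimization, either for $p=2$ or for large $p$.

Sections 2 and 3 recall and analyze TSAA, and Sections 4 and 5 do the same for MSAA. The examples that give the upper bounds are constructed in Section 6.

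\section{Two-block splitting alternating algorithm}

\subsection{Notation}
Throughout, $A$ has the form (\ref{concat}), and $\mu=\mu(A)$ is the largest off-diagonal entry of $A^TA$ in absolute value. We fix $K\ge1$ and a vector $x^*$ with $y=Ax^*$ whose support $S$ has at most $K$ elements.

The blocks of $z\in\R^{pm}$ are $z_1,\dots,z_p$, and its $j$th entry is $z(j)$. When $p=2$, the blocks are labeled $a,b$, and $J_a,J_b$ are the parts of an index set $J$ in the two blocks. The vector $z_J$ agrees with $z$ on $J$ and vanishes on the complement $\overline J$. The matrix $A_J$ consists of the columns in $J$, and $\one$ is the all-ones vector. The set $\cL_r(z)$ indexes the $r$ entries of largest magnitude, with ties resolved in favor of the smaller index as in \cite{ZS25}. We put $\cH_K(z)=z_{\cL_K(z)}$ and
\[
\cP(\Lambda)=\arg\min\{\|y-Az\|_2:\ \supp(z)\subseteq\Lambda\}.
\]

\subsection{Algorithm description}
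Let $A=[\Phi_a,\Phi_b]$ and $K\le\tau\le2K$. We omit the iteration index from intermediate quantities.

\medskip\noindent\textbf{TSAA} \cite{ZS25}.
\begin{itemize}
\item[S1] Choose $x^{(0)}\in\R^{2m}$ and $y_b^{(0)}\in\R^m$. For $k=0,1,\dots$, perform S2--S4.
\item[S2] Compute
\[
w_a=\Phi_a^T(y-y_b^{(k)}),\quad \tx_a=\cH_K(w_a),\quad
w_b=\Phi_b^T(y-\Phi_a\tx_a),\quad \tx_b=\cH_K(w_b).
\]
\item[S3] With $d=A^T(y-Ax^{(k)})$, put $\Lambda=\cL_\tau(\tx)\cup\cL_{2K-\tau}(d)$ and $\hx=\cP(\Lambda)$.
\item[S4] Put $T^{(k+1)}=\cL_K(\hx)$, $x^{(k+1)}=\cP(T^{(k+1)})$ and $y_b^{(k+1)}=\Phi_bx_b^{(k+1)}$.
\end{itemize}

\section{Analysis of TSAA}
An index of $S$ can be lost at several points of an iteration. Instead of multiplying a worst-case factor for each point, we use the fact that at most $K$ indices are lost altogether. We need four lemmas. The first two are variants of standard facts (compare \cite{EB02,FR13}).

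Call $W$ a \emph{leading set} of $z$ if $|W|=K$ and $|z(i)|\le|z(j)|$ whenever $i\notin W$ and $j\in W$.

\begin{Lem}\label{Lthr}
{\rm(i)} Let $W$ be a leading set of $z$, and let $v$ be $K$-sparse with support $V$. Then $\|z_{V\setminus W}\|_2\le\|z_{W\setminus V}\|_2$, and
\[
|v(j)|\le|z(j)-v(j)|+\|z_{\overline V}\|_\infty\qquad(j\in V\setminus W).
\]
{\rm(ii)} If $\tx_i=\cH_K(w_i)$ for $i=1,\dots,p$, then $W=\cL_K(\tx)$ is a leading set of $w$, and $\tx_W=w_W$.
\end{Lem}

\begin{proof}
(i) We have $|V\setminus W|\le|W\setminus V|$, and each entry of $z$ on the first set is no larger in magnitude than each entry on the second. Both claims follow.

(ii) If $\tx$ has fewer than $K$ nonzero entries, then $\tx=w$. Otherwise $W\subseteq\supp(\tx)$, so $\tx_W=w_W$. An entry of $w$ outside $W$ is either an entry of $\tx$, or is dominated in magnitude by $K$ entries of $\tx$ in its own block. In both cases it is dominated by all entries on $W$.
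\end{proof}

\begin{Lem}\label{Lproj}
In each of the following cases $\cP(\Lambda)$ is unique, and $h=\cP(\Lambda)-x^*$ satisfies the stated bounds.

{\rm(i)} If $\mu|\Lambda|<1$, then $\|h_\Lambda\|_\infty\le\mu\|h\|_1$ and $\|h\|_1\le\|x^*_{S\setminus\Lambda}\|_1/(1-\mu|\Lambda|)$.

{\rm(ii)} If $p=2$, $\ell_a\ge\mu|\Lambda_a|$, $\ell_b\ge\mu|\Lambda_b|$ and $\ell_a\ell_b<1$, then
\[
\|h_\Lambda\|_\infty\le\mu\max\{\|h_a\|_1,\|h_b\|_1\},\qquad
\|h_b\|_1\le\frac{\|x^*_{S_b\setminus\Lambda}\|_1+\ell_b\|x^*_{S_a\setminus\Lambda}\|_1}{1-\ell_a\ell_b},
\]
and likewise with $a$ and $b$ interchanged.
\end{Lem}

\begin{proof}
The spectral norm of $A_\Lambda^TA_\Lambda-I$ is at most $\mu|\Lambda|$ in (i) and at most $\sqrt{\ell_a\ell_b}$ in (ii). So $A_\Lambda$ has full column rank. The normal equations read $h_\Lambda=-[(A^TA-I)h]_\Lambda$, and the diagonal blocks of $A^TA-I$ vanish. This gives the $\ell_\infty$ bounds. Since $h=-x^*$ off $\Lambda$, summing over the entries gives $\|h\|_1\le\mu|\Lambda|\|h\|_1+\|x^*_{S\setminus\Lambda}\|_1$ in (i), and
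\[
\|h_a\|_1\le\ell_a\|h_b\|_1+\|x^*_{S_a\setminus\Lambda}\|_1,\qquad
\|h_b\|_1\le\ell_b\|h_a\|_1+\|x^*_{S_b\setminus\Lambda}\|_1
\]
in (ii). Solving these inequalities completes the proof.
\end{proof}

The next lemma turns a linear rate into an iteration count, in the spirit of \cite{DM09,BFH16}.

\begin{Lem}\label{Lsum}
Let $v_1,\dots,v_K\ge0$. If $\sigma_0,\dots,\sigma_K$ are subset sums of these numbers and $\sigma_{i+1}\le\sigma_i/2$ for all $i<K$, then $\sigma_K=0$.
\end{Lem}

\begin{proof}
Assume $v_1\le\dots\le v_K$, and put $s_i=v_1+\dots+v_i$ and $s_0=0$. Given a subset sum $\sigma>0$, choose $i$ with $s_{i-1}<\sigma\le s_i$. Then $\sigma$ includes a term of index at least $i$, so $\sigma\ge v_i$ and $2\sigma>s_i$. Hence every positive subset sum lies in one of the $K$ intervals $(s_i/2,s_i]$. Each interval contains at most one of the $K+1$ terms of the sequence.
\end{proof}

\begin{Lem}\label{Lnum}
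Let $t=0.55$ and $\kappa=2.88$. Let $f,g,l,q\ge0$ satisfy $f+g+l+q\le t$, and put $\alpha=t+2f$, $\lambda=\max\{1,\alpha\}$ and $\beta=\alpha+\lambda$. Then
\[
H:=\frac{\alpha^2}4+2\kappa qf+(1+\lambda)(t+\kappa q)g+\beta(1+\kappa q)l\le0.9955 .
\]
\end{Lem}

\begin{proof}
Note that $\alpha^2/4-2f=0.075625-1.45f+f^2\le t^2/4$.

Suppose first that $\kappa q>1$. Then $f<t-1/\kappa<0.203$, so $\lambda=1$ and $\beta\le2$. The function $(1+\kappa q)(t-q)$ decreases for $q\ge1/\kappa$, and therefore
\[
H\le\alpha^2/4-2f+2(1+\kappa q)(t-q)\le t^2/4+4(t-1/\kappa)<0.9 .
\]

Now let $\kappa q\le1$. The affine function $z\mapsto\beta(1+z)-(1+\lambda)(t+z)$ equals $\alpha-t+\lambda(1-t)\ge0$ at $z=0$, and is at least $2(\alpha-t)\ge0$ at $z=1$. So the coefficient of $g$ in $H$ is at most that of $l$. By the arithmetic--geometric mean inequality and $t+1/\kappa\le0.9$,
\begin{align*}
H-(\alpha^2/4-2f)&\le(1+\kappa q)\big(2f+\beta(t-f-q)\big)
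\le\frac{\kappa}{4\beta}\big(2f+\beta(0.9-f)\big)^2=0.72\,U,
\end{align*}
where $U=0.81\beta-1.8\beta f+3.6f+(\beta+4/\beta-4)f^2$.

If $\alpha\le1$, then $\beta=1.55+2f\in[1.55,2]$ and $\beta+4/\beta\le4.14$. Hence $U\le1.2555+2.43f-3.46f^2$, and
\[
H\le0.98+0.3f-1.49f^2\le0.98+0.3^2/5.96<0.9955 .
\]
If $\alpha>1$, then $\beta=1.1+4f\in[2,3.3]$ and $\beta+4/\beta\le4.52$. Hence $U\le0.891+4.86f-6.68f^2$, and
\[
H\le0.718+2.05f-3.8f^2\le0.718+2.05^2/15.2<0.9955 .\qedhere
\]
\end{proof}

We can now prove the main result for two blocks.

\begin{Thm}\label{Ttwo}
Let $A=[\Phi_a,\Phi_b]$ and $y=Ax^*$, where $x^*$ is $K$-sparse and
\begin{equation}\label{condtwo}
K\mu\le0.55 .
\end{equation}
Put $\rho=1.81K\mu<1$. For every $\tau$ and every initialization, the iterates of TSAA satisfy, for all $k\ge1$,
\begin{equation}\label{ratetwo}
\|x_b^{(k+1)}-x_b^*\|_1\le\rho\|x_b^{(k)}-x_b^*\|_1,\qquad
\|x^{(k+1)}-x^*\|_1\le5\rho\|x_b^{(k)}-x_b^*\|_1 .
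\end{equation}
Moreover, $x^*$ is the unique solution of (\ref{P0}), and $x^{(k)}=x^*$ for all $k\ge1+K\lceil\ln24/\ln(1/\rho)\rceil$.
\end{Thm}

\begin{proof}
Let $t$ and $\kappa$ be as in Lemma \ref{Lnum}, and put $\bar\mu=t/K\ge\mu$. All least-squares problems involve at most $2K$ columns, so they have unique solutions by Lemma \ref{Lproj}(ii). Fix $k\ge1$, and write $T^+=T^{(k+1)}$ and $\delta=\mu\|x_b^{(k)}-x_b^*\|_1$. The sets
\[
J_1=S_a\setminus\cL_K(w_a),\quad J_2=S_a\setminus(\Lambda\cup J_1),\quad
J_3=S_b\setminus\Lambda,\quad J_4=(S\cap\Lambda)\setminus(T^+\cup J_1)
\]
are disjoint subsets of $S$. The first three cover $S\setminus\Lambda$, and all four cover $S\setminus T^+$. Let $f,g,l,q$ be their respective cardinalities multiplied by $\bar\mu$. Then $f+g+l+q\le t$. Define $\alpha,\lambda,\beta,H$ as in Lemma \ref{Lnum}.

\emph{The sweep.} Since $w_a-x_a^*=\Phi_a^T\Phi_b(x_b^*-x_b^{(k)})$, we have $\|w_a-x_a^*\|_\infty\le\delta$. Lemma \ref{Lthr}(i) gives $|x^*(j)|\le2\delta$ on $J_1$. Thus $\|\tx_a-x_a^*\|_1\le(K+2|J_1|)\delta$. From $w_b-x_b^*=\Phi_b^T\Phi_a(x_a^*-\tx_a)$ we get $\|w_b-x_b^*\|_\infty\le\alpha\delta$. In particular, $\|w_{\overline S}\|_\infty\le\lambda\delta$.

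The set $\Lambda$ contains $\cL_K(\tx)$, which is a leading set of $w$. By Lemma \ref{Lthr}, $|x^*(j)|\le(1+\lambda)\delta$ on $J_2$ and $|x^*(j)|\le\beta\delta$ on $J_3$. Hence
\begin{equation}\label{lost}
\bar\mu\|x^*_{J_1\cup J_2}\|_1\le n_a\delta,\quad \bar\mu\|x^*_{J_3}\|_1\le n_b\delta,
\qquad n_a:=2f+(1+\lambda)g,\quad n_b:=\beta l .
\end{equation}

\emph{The first projection.} Put $\ell_a=\bar\mu|\Lambda_a|$ and $\ell_b=\bar\mu|\Lambda_b|$, so that $\ell_a+\ell_b\le1.1$. The product $\ell_a\ell_b$ is at most $0.3025$, and at most $0.11$ if one factor exceeds $1$. Therefore
\[
\frac{\max\{1,\ell_a,\ell_b\}}{1-\ell_a\ell_b}\le\max\Big\{\frac1{0.6975},\frac{1.1}{0.89}\Big\}<\frac\kappa2 .
\]
Lemma \ref{Lproj}(ii) and (\ref{lost}) give $\|(\hx-x^*)_\Lambda\|_\infty\le\frac\kappa2(n_a+n_b)\delta$. As $\hx$ vanishes off $\Lambda$, Lemma \ref{Lthr}(i) yields
\begin{equation}\label{pruned}
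\bar\mu\|x^*_{J_4}\|_1\le\kappa q(n_a+n_b)\delta .
\end{equation}

\emph{The second projection.} Put $t_a=\bar\mu|T^+_a|$ and $t_b=\bar\mu|T^+_b|$, so that $t_a+t_b=t$. By Lemma \ref{Lproj}(ii), (\ref{lost}), (\ref{pruned}) and $t_b\le1$,
\[
\bar\mu\|x_b^{(k+1)}-x_b^*\|_1\le\frac{B\delta}{1-t_at_b},\qquad B:=t_bn_a+n_b+\kappa q(n_a+n_b).
\]
Since $t_b(t_a+2f)\le\alpha^2/4$ and $t_b\le t$, we have $B+t_at_b\le H\le0.9955$. So $B/(1-t_at_b)\le0.9955=1.81t$, which is the first inequality in (\ref{ratetwo}).

For the second, note that $n_a+n_b\le3.3(t-q)$ and $(1+\kappa q)(t-q)\le\frac\kappa4(0.9)^2$. By (\ref{lost}) and (\ref{pruned}), $\bar\mu\|x^*_{S\setminus T^+}\|_1\le1.93\delta$. Lemma \ref{Lproj}(i) then gives $\bar\mu\|x^{(k+1)}-x^*\|_1\le1.93\delta/0.45\le5(1.81t)\delta$, as required.

\emph{Termination.} Let $M_k=\|x^*_{S\setminus T^{(k)}}\|_1$. By Lemma \ref{Lproj}(i), $M_k\le\|x^{(k)}-x^*\|_1\le M_k/0.45$. Thus (\ref{ratetwo}) implies $M_{k+n}\le12\rho^nM_k\le M_k/2$ for $n=\lceil\ln24/\ln(1/\rho)\rceil$. Lemma \ref{Lsum} gives $M_{1+Kn}=0$, so $x^{(1+Kn)}=x^*$. By (\ref{ratetwo}), the iterates then stay at $x^*$. The argument applies to every $K$-sparse solution, so there is only one.
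\end{proof}

\begin{Rem}
The classical condition $K<\frac12(1+1/\mu)$ says that $K\mu<K/(2K-1)$. For $K\ge6$ it implies (\ref{condtwo}), and so it is sufficient for the global convergence of TSAA.
\end{Rem}

\section{Multi-block splitting alternating algorithm}
For general $p$, the sweep visits the blocks in order and always uses the most recent coefficients. We allow $p=2$, in which case the algorithm is TSAA.

\medskip\noindent\textbf{MSAA} \cite{ZS25}.
\begin{itemize}
\item[S1] Choose $x^{(0)}\in\R^{pm}$ and $y_2^{(0)},\dots,y_p^{(0)}\in\R^m$. For $k=0,1,\dots$, perform S2--S4.
\item[S2] For $i=1,\dots,p$, compute
\[
w_i=\Phi_i^T\Big(y-\sum_{l<i}\Phi_l\tx_l-\sum_{l>i}y_l^{(k)}\Big),\qquad \tx_i=\cH_K(w_i).
\]
\item[S3] With $d=A^T(y-Ax^{(k)})$, put $\Lambda=\cL_\tau(\tx)\cup\cL_{2K-\tau}(d)$ and $\hx=\cP(\Lambda)$.
\item[S4] Put $T^{(k+1)}=\cL_K(\hx)$, $x^{(k+1)}=\cP(T^{(k+1)})$ and $y_i^{(k+1)}=\Phi_ix_i^{(k+1)}$ for $i\ge2$.
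\end{itemize}

\section{Analysis of MSAA}
The vector $\tx$ can have $pK$ nonzero entries. When $K\mu$ is of order $p^{-1/2}$, the corresponding columns may be linearly dependent, so they cannot be treated as a nearly orthonormal system. We use instead the decrease of the residual, as in the classical analysis of the Gauss--Seidel method. It bounds the $\ell_2$ norm of all false entries together, independently of $p$. As in \cite{DM09}, progress is measured by the norm of the part of $x^*$ that lies outside the current support.

Fix $k\ge1$ and write
\begin{gather*}
t=K\mu,\quad x=x^{(k)},\quad T=T^{(k)},\quad N=S\setminus T,\quad e=x-x^*,\quad \te=\tx-x^*,\\
W=\cL_K(\tx),\qquad D=\supp(\tx)\setminus(S\cup W).
\end{gather*}
Then $e=e_T-x^*_N$ and $|D|\le(p-1)K$. Define a number $\epsilon$ and a vector $g$ by
\begin{equation}\label{eps}
\epsilon=\mu\sum_{j}\max\{|e(j)|,|\te(j)|\},\qquad g(j)=\max\{|x^*(j)|-\epsilon,\,0\}.
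\end{equation}

\begin{Lem}\label{Lenergy}
One has
\begin{equation}\label{entry}
\|w-x^*\|_\infty\le\epsilon,\qquad\|x^*_{S\setminus W}\|_\infty\le2\epsilon,\qquad\|\te\|_\infty\le2\epsilon,
\end{equation}
and
\begin{equation}\label{energy}
\|\tx_D\|_2^2+\|g_N\|_2^2+\|g_{S\setminus W}\|_2^2\le(1+t)\|x^*_N\|_2^2+2\epsilon\|e_T\|_1+tK\epsilon^2 .
\end{equation}
\end{Lem}

\begin{proof}
The first bound in (\ref{entry}) follows from
\[
w_i-x_i^*=-\sum_{l<i}\Phi_i^T\Phi_l\te_l-\sum_{l>i}\Phi_i^T\Phi_le_l ,
\]
and the second from Lemma \ref{Lthr}. For each $j$, either $\tx(j)=w(j)$, or $\tx(j)=0$ and $j\notin W$. This gives the third. Note also that $|w(j)|\ge g(j)$ for all $j$, and that $g(j)\le\epsilon$ off $W$.

Let $r_i=y-\sum_{l<i}\Phi_l\tx_l-\sum_{l\ge i}\Phi_lx_l$ for $1\le i\le p+1$. For $i\le p$ we have $\Phi_i^Tr_i=w_i-x_i$ and $\Phi_i^Tr_{i+1}=w_i-\tx_i$. Summing $\|r_i\|_2^2-\|r_{i+1}\|_2^2$ over $i$ gives
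\begin{equation}\label{ident}
\|Ae\|_2^2=\|A\te\|_2^2+\sum_j\Delta(j),\qquad \Delta(j):=(w(j)-x(j))^2-(w(j)-\tx(j))^2 .
\end{equation}
We bound the right-hand side from below in three parts. Let $Z=\{j\in S:\tx(j)\ne w(j)\}$. Then $Z\subseteq S\setminus W$ and $\tx_Z=0$.

For $j\notin S$ we have $|w(j)|\le\epsilon$ and $\tx(j)\in\{0,w(j)\}$, so $\Delta(j)\ge\tx(j)^2-2\epsilon|x(j)|$. By Lemma \ref{Lthr}, $\|\tx_{W\setminus S}\|_2\ge\|w_{S\setminus W}\|_2$. Hence
\begin{equation}\label{part1}
\sum_{j\notin S}\Delta(j)\ge\|\tx_D\|_2^2+\|w_{S\setminus W}\|_2^2-2\epsilon\|e_T\|_1 .
\end{equation}
Since $x$ vanishes on $N$,
\begin{equation}\label{part2}
\sum_{j\in S}\Delta(j)\ge\|g_N\|_2^2-\|w_Z\|_2^2 .
\end{equation}
For $j\in Z$ we have $\te(j)=-x^*(j)$, so $|(A^TA\te)(j)|\ge g(j)$ because $\mu\|\te\|_1\le\epsilon$. By Gershgorin's theorem, $\|A_J\|_2^2\le1+t$ whenever $|J|\le K$. Therefore
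\begin{equation}\label{part3}
\|A\te\|_2^2\ge\frac{\|g_Z\|_2^2}{1+t}\ge\|g_Z\|_2^2-tK\epsilon^2 .
\end{equation}
Now add (\ref{part1})--(\ref{part3}) and use
\[
\|w_{S\setminus W}\|_2^2-\|w_Z\|_2^2+\|g_Z\|_2^2\ge\|g_{S\setminus W}\|_2^2 .
\]
Finally, $x=\cP(T)$ implies $\|Ae\|_2^2\le\|y-Ax^*_T\|_2^2\le(1+t)\|x^*_N\|_2^2$. Together with (\ref{ident}), this proves (\ref{energy}).
\end{proof}

\begin{Thm}\label{Tmulti}
Let $A$ be given by (\ref{concat}) and $y=Ax^*$, where $x^*$ is $K$-sparse and
\begin{equation}\label{condmulti}
\eta:=\big(\sqrt{2p-2}+6\big)K\mu<1 .
\end{equation}
For every $\tau$ and every initialization, the iterates of MSAA satisfy, for all $k\ge1$,
\begin{equation}\label{ratemulti}
\|x^*_{S\setminus T^{(k+1)}}\|_2\le\eta\,\|x^*_{S\setminus T^{(k)}}\|_2,\qquad
\|x^{(k+1)}-x^*\|_2\le1.02\,\eta^{k}\|x^{(1)}-x^*\|_2 .
\end{equation}
Moreover, $x^*$ is the unique solution of (\ref{P0}), and $x^{(k)}=x^*$ for all $k\ge1+K\lceil\ln2/(2\ln(1/\eta))\rceil$.
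\end{Thm}

\begin{proof}
Put $u=1/(\sqrt{2p-2}+6)$, so that $t=\eta u<u\le1/8$. All least-squares solutions are unique by Lemma \ref{Lproj}(i). Let
\[
N^+=S\setminus T^{(k+1)},\qquad X=\|x^*_N\|_2,\qquad Y=\|x^*_{N^+}\|_2 .
\]

We first show that S4 discards only entries at which $g$ vanishes. Since $W\subseteq\Lambda$, (\ref{entry}) and Lemma \ref{Lproj}(i) give
\[
\|(\hx-x^*)_\Lambda\|_\infty\le\frac{2t\epsilon}{1-2t}\le\frac\epsilon3 .
\]
By Lemma \ref{Lthr}(i), $|x^*(j)|\le2\epsilon/3$ and hence $g(j)=0$ on $N^+\cap\Lambda$. The rest of $N^+$ lies in $S\setminus W$. Thus
\begin{equation}\label{Ybound}
\|g_{N^+}\|_2\le\|g_{S\setminus W}\|_2,\qquad Y\le2\sqrt K\epsilon .
\end{equation}
From $|x^*(j)|\le g(j)+\epsilon$ we get $g(j)^2\ge x^*(j)^2/2-\epsilon^2$. Applying this on $N$ and on $N^+$ turns (\ref{energy}) into
\begin{equation}\label{Dbound}
\|\tx_D\|_2^2\le\Big(\frac12+u\Big)X^2-\frac{Y^2}2+(2+u)K\epsilon^2+2\epsilon\|e_T\|_1 .
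\end{equation}

Suppose, for a contradiction, that $Y>\eta X$. By (\ref{Ybound}), $\epsilon>0$ and $X\le\sqrt K\zeta$, where $\zeta=2\epsilon/\eta$. Lemma \ref{Lproj}(i) gives
\begin{equation}\label{eT}
\|e_T\|_1\le\frac{t\sqrt KX}{1-t}\le2.3uK\epsilon .
\end{equation}
Multiply (\ref{Dbound}) by $\eta^2$, and use $\eta X<Y$, (\ref{eT}) and then (\ref{Ybound}). This gives
\[
\eta^2\|\tx_D\|_2^2\le\Big(\frac{1-\eta^2}2+u\Big)Y^2+(2\eta^2+5.6u)K\epsilon^2\le2(1+4.8u)K\epsilon^2 .
\]
Since $|D|\le(p-1)K$ and $u\sqrt{2p-2}=1-6u$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{D1}
\mu\|\tx_D\|_1\le u\sqrt{2p-2}\,\sqrt{1+4.8u}\;\epsilon\le(1-6u)(1+2.4u)\epsilon .
\end{equation}

We now return to the definition of $\epsilon$. By (\ref{eps}), (\ref{entry}) and $2\epsilon\le\zeta$,
\[
\epsilon\le\mu\|\tx_D\|_1+\mu\|\tx_{W\setminus S}\|_1+\mu\|e_T\|_1+\mu\sum_{j\in S}\max\{|x^*_N(j)|,\zeta\}.
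\]
The second term is at most $u\epsilon$ by (\ref{entry}), and the third is at most $2.3u^2\epsilon$ by (\ref{eT}). Since $\max\{v,\zeta\}\le\zeta+v^2/(4\zeta)$, the last term is at most $\mu(K\zeta+X^2/(4\zeta))\le\frac54t\zeta=2.5u\epsilon$. Using (\ref{D1}) and dividing by $\epsilon$, we obtain
\[
1\le(1-6u)(1+2.4u)+3.5u+2.3u^2=1-0.1u-12.1u^2,
\]
which is false. Hence $Y\le\eta X$, the first inequality in (\ref{ratemulti}).

By Lemma \ref{Lproj}(i), $\|e_T\|_2\le tX/(1-t)\le X/7$. So $X\le\|e\|_2\le1.02X$ at every $k\ge1$, and the second inequality follows. The iteration count follows from Lemma \ref{Lsum} applied to the squared entries of $x^*$. Uniqueness follows as in Theorem \ref{Ttwo}.
\end{proof}

\begin{Rem}
If $\eta\le1/\sqrt2$, then MSAA is exact after at most $K+1$ iterations. The proofs of Theorems \ref{Ttwo} and \ref{Tmulti} use only two properties of $\Lambda$, namely $\cL_K(\tx)\subseteq\Lambda$ and $|\Lambda|\le2K$. They therefore remain valid if $\tau$ changes between iterations, or if the other indices of $\Lambda$ are chosen by any rule.
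\end{Rem}

\section{Worst-case examples}
This section proves the upper bounds in (\ref{main}). In each example we prescribe the inner products of some columns and complete the blocks by the following lemma.

\begin{Lem}\label{Lcomp}
Let $G$ be a positive semidefinite matrix partitioned into $p\times p$ blocks, with identity diagonal blocks. Let $\mu>0$ be its largest off-diagonal entry in absolute value, and let $0<\varepsilon<\mu$. For all large $m$ there is a matrix (\ref{concat}) of coherence $\mu$ with two properties. The final columns of $\Phi_1,\dots,\Phi_p$ have Gram matrix $G$. Each remaining column has inner product at most $\varepsilon$ in absolute value with every other column of $A$.
\end{Lem}

\begin{proof}
Let $G$ have order $n$, and realize it as the Gram matrix of $p$ orthonormal systems in $\R^m$, $m>n$. Complete the systems independently, each with a Haar distributed basis of its orthogonal complement. An added column is uniform on the unit sphere of a subspace of dimension at least $m-n$, and is independent of the other blocks. By the standard bound for spherical caps \cite[Lemma 2.2]{B97}, its inner product with a column of another block exceeds $\varepsilon$ in absolute value with probability at most $2e^{-(m-n)\varepsilon^2/2}$. A union bound over at most $(pm)^2$ pairs proves the claim.
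\end{proof}

We always choose $\varepsilon$ and $m$ last. In the examples, the $\ell_1$ norms of the errors during a sweep are bounded independently of $\varepsilon$ and $m$. The entries of $w$ at the added columns are therefore $O(\varepsilon)$, and we take $\varepsilon$ small enough to preserve all strict comparisons below.

\subsection{Two blocks}

\begin{Thm}\label{Etwo}
For every integer $n\ge1$ there is a two-block problem with $K=29n$ and $K\mu=0.58$ for which TSAA with $\tau=2K$ has a fixed point whose support is disjoint from $S$.
\end{Thm}

\begin{proof}
Let $\mu=1/(50n)$. Prescribe disjoint sets of columns $S_a,F_a$ in the first block and $S_b,F_b$ in the second, with $|S_a|=16n$, $|S_b|=13n$ and $|F_a|=|F_b|=K$. Let all their inner products across the blocks equal $-\mu$. The Gram matrix is positive definite because $\mu^2(45n)(42n)<1$. Let $x^*$ equal $1$ on $S_a$, $1.22$ on $S_b$, and $0$ elsewhere. Then $\mu\|x_a^*\|_1=0.32$ and $\mu\|x_b^*\|_1=0.3172$.

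Start from $x^{(0)}=\cP(F_b)$, which equals $-0.32$ on $F_b$, and $y_b^{(0)}=\Phi_bx_b^{(0)}$. On the prescribed columns of the first block, $w-x^*$ equals $-(0.3172+0.58\cdot0.32)=-0.5028$. So $w$ equals $0.4972$ on $S_a$ and $-0.5028$ on $F_a$, and $\cH_K$ keeps $F_a$. On the prescribed columns of the second block, $w-x^*$ then equals $-(0.32+0.58\cdot0.5028)=-0.611624$. So $w$ equals $0.608376$ on $S_b$, and $\cH_K$ keeps $F_b$. Thus $\Lambda=F_a\cup F_b$.

The normal equations show that $\hx$ equals $-v_a$ on $F_a$ and $-v_b$ on $F_b$, where
\[
v_a=0.3172+0.58v_b,\qquad v_b=0.32+0.58v_a .
\]
Adding and subtracting these equations gives $v_b>|v_a|$. Hence $T^{(1)}=F_b$ and $x^{(1)}=x^{(0)}$.
\end{proof}

\subsection{Many blocks}

\begin{Thm}\label{Emulti}
In each of the following cases there are a $p$-block problem with $K\mu=\sqrt{s/(p-1)}$ and an initialization from which MSAA does not converge to $x^*$:

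{\rm(i)} $\frac12<s<1$, $p\ge2$, $K\ge1$ and $\tau=2K$;

{\rm(ii)} $s>4$, $p$ is sufficiently large in terms of $s$, $K$ is even, and $\tau\in[K,2K]$ is arbitrary.
\end{Thm}

\begin{proof}
Put $n=p-1$, $t=\sqrt{s/n}$ and $\mu=t/K$. Prescribe a set $D_i$ of $K$ columns in each block $i\le n$, and let $D=\bigcup_iD_i$. In block $p$, prescribe disjoint sets $F$ and $S$ of $K$ columns each, with $S$ last. Let $x^*=\one_S$. The inner products are $\mu$ between $D$ and $S$, $\gamma\mu$ between $D$ and $F$, and $\Gamma_{il}/K$ between $D_i$ and $D_l$ for $i\ne l$. Here $0<\gamma<1$, and $\Gamma$ is a symmetric $n\times n$ matrix with unit diagonal such that
\begin{equation}\label{Gamma}
\Gamma\succeq0,\qquad\Gamma\one=(1+\gamma^2)s\one,\qquad|\Gamma_{il}|\le t\quad(i\ne l).
\end{equation}
The Gram matrix acts as the identity on vectors that sum to zero on each prescribed set. On the normalized indicators of these sets it is represented by
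\[
\begin{bmatrix}\Gamma&t\one&\gamma t\one\\ t\one^T&1&0\\ \gamma t\one^T&0&1\end{bmatrix}.
\]
The Schur complement $\Gamma-(1+\gamma^2)t^2\one\one^T$ is positive semidefinite by (\ref{Gamma}). So Lemma \ref{Lcomp} applies.

(i) Take $\Gamma=I$ and $\gamma=\sqrt{(1-s)/s}$, and start from $x^{(0)}=0$ and $y_i^{(0)}=0$. We show by induction that $\supp(x^{(k)})\subseteq D$ for all $k$.

The columns in $D$ are orthonormal, so the sweep produces the value $t$ at every index of $D$. In the last block, $w$ equals $1-s$ on $S$ and $-\gamma s$ on $F$. Since $\gamma s=\sqrt{s(1-s)}>1-s$, we get $\supp(\tx)=D\cup F$. Hence $\Lambda=D'\cup F'$, where $D'\subseteq D$, $F'\subseteq F$ and $K\le|D'|\le K\min\{2,n\}$. By the normal equations, $\hx$ equals a nonzero constant $v$ on $D'$, and equals $-\gamma\mu|D'|v$ on $F'$. Since
\[
\gamma\mu|D'|\le\gamma t\sqrt{2n}=\sqrt{2(1-s)}<1,
\]
we conclude that $T^{(k+1)}\subseteq D'$.

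(ii) Take $\gamma=\frac12$, $\ell=(5s-4)/8$ and $h=\lceil n^{2/3}\rceil$. With $\operatorname{dist}$ denoting distance on the cycle of length $n$, put
\[
\Gamma_{il}=\frac{2\ell}{h(h-1)}\max\{h-\operatorname{dist}(i,l),0\}\qquad(i\ne l).
\]
For large $n$, the numbers $\max\{h-\operatorname{dist}(i,l),0\}$ form the Gram matrix of the indicators of arcs of length $h$, and $2\ell/(h-1)\le t<1$. The row sums of $\Gamma$ are $1+2\ell=5s/4$. So (\ref{Gamma}) holds.

Let $L$ be the strictly lower triangular part of $\Gamma$. Since $2v^T(I+L)v=\|v\|_2^2+v^T\Gamma v\ge\|v\|_2^2$ for all $v$, we have $\|(I+L)^{-1}\|_2\le2$. All row sums of $L$ lie in $[0,2\ell]$, and all but at most $2h$ of them equal $\ell$. Thus $\|L\one-\ell\one\|_2\le\ell\sqrt{2h}$.

Consider an iteration from $x=\cP(T)$ and $y_i=\Phi_ix_i$, where $|T|=K$. Suppose that $N=S\setminus T$ has $fK$ elements, with $\frac12\le f\le1$. By Lemma \ref{Lproj}(i), $x-x^*=e_T-\one_N$ with $\|e_T\|_\infty\le t/(1-t)$. Up to $O(\varepsilon)$, for each $i\le n$ the vectors $w_i$ and $\tx_i$ equal a constant $c_i$ on $D_i$ and vanish elsewhere. By S2, these constants satisfy
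\[
(I+L)c=tf\one+\xi,\qquad\|\xi\|_\infty\le\mu\|e_T\|_1\le\frac{t^2}{1-t},
\]
where $\xi$ collects the contributions of $e_T$. Consequently
\[
\Big\|c-\frac{tf}{1+\ell}\one\Big\|_2\le2\Big(\frac{t^2\sqrt n}{1-t}+t\sqrt{2h}\Big)=O(n^{-1/6}),
\]
with an implied constant that depends only on $s$. It follows that
\[
\nu:=t\one^Tc=\frac{8s}{5s+4}f+O(n^{-1/6}).
\]
Since $\frac43<\frac{8s}{5s+4}<\frac85$, for large $n$ the number $\nu$ lies in a fixed compact subinterval of $(\frac23,2)$. On that interval $|1-\nu|<\nu/2$. Up to $O(\varepsilon)$, $w$ equals $1-\nu$ on $S$ and $-\nu/2$ on $F$. Hence $\tx_S=0$.

The indices in $S$ come last, so $\cL_r(z)$ with $r\le2K$ contains no $j\in S$ with $z(j)=0$. Since $\tx_S=0$ and $d_T=0$, the next index set $T^+=\cL_K(\hx)$ satisfies
\[
S\cap T^+\subseteq S\cap\Lambda=N\cap\cL_{2K-\tau}(d).
\]
If $2K-\tau\le K/2$, this gives $|S\setminus T^+|\ge K/2$. Suppose instead that $2K-\tau>K/2$ and $|N|=K/2$. Entrywise, $d=\one_N+O(t)$, so $S\cap\Lambda=N$. Lemma \ref{Lproj}(i) then gives $\hx=\one_N+O(t)$ entrywise. Thus $S\cap T^+=N$ and $|S\setminus T^+|=K/2$. In both cases, if we start with $|N|=K/2$, every iterate vanishes on at least half of $S$.
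\end{proof}

\begin{Rem}
Theorems \ref{Ttwo}, \ref{Tmulti}, \ref{Etwo} and \ref{Emulti}(i), with $s\downarrow\frac12$, prove (\ref{main}). By Theorem \ref{Emulti}(ii), no choice of $\tau$ raises the threshold above $(2+o(1))/\sqrt p$. This includes the default $\tau=K$ of \cite{ZS25}. In Theorem \ref{Etwo}, and in Theorem \ref{Emulti} for large $p$, the vector $x^*$ is the unique sparsest solution and is recovered by $\ell_1$-minimization \cite{EB02,GN03}. The failures are therefore caused by the algorithms and not by any ambiguity in the problem.
\end{Rem}

\section{Conclusions}
TSAA and MSAA converge globally, linearly and in finitely many steps under coherence conditions that do not involve the dimension. For two blocks, the best admissible bound on $K\mu$ lies between $0.55$ and $0.58$. For $p$ blocks, its reciprocal lies between $\sqrt{2p-2}$ and $\sqrt{2p-2}+6$, which settles both its order and its leading constant. We have not determined the exact value of $t_2$, or the leading constant for large $p$ when $\tau/K$ is fixed below $2$.

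\end{document}
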